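# The Cost of Long Coding Windows: Tight Bounds for Simulating Sigmoidal Neural Nets with Noisy Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that noisy spiking neurons can simulate sigmoidal neural nets in temporal coding, provided that the coding window, of length $\gamma$, is shorter than a postsynaptic potential (PSP). We determine the cost of dropping this restriction. Our neurons have bounded adversarial noise, PSPs and refractory periods that last one unit of time, and exact delays of any length.

If each neuron fires at most $r$ times, then computing the mean of $n\ge2$ inputs with error at most 1 takes $\Theta\big(n\sqrt{\gamma/\min(r,n)}\big)$ PSPs, for all $\gamma\ge 20n^3$. The lower bound holds for recurrent networks of any size and with any weights. The upper bound extends to every fixed feedforward net of linear saturated gates and every precision $\varepsilon\le1$, with an additive term polylogarithmic in $\gamma/\varepsilon$. In particular, single-spike networks can need of order $\sqrt n$ times as many PSPs as unrestricted ones.

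If each PSP is charged one plus its weight, then simulating a fixed nondegenerate net of this type costs $\Theta(\sqrt\gamma+1/\varepsilon)$, for $\varepsilon\le1\le\gamma$ and large $\gamma/\varepsilon$. Hence relative precision $1/Q$ costs $\Theta(Q^{1/3})$ with the best window, but $\Omega(Q)$ with a short one.

## 1 Introduction

In the simulation of (Maass, 1997), a number $s\in[0,\gamma]$ is represented by a spike that is advanced by $s$. A neuron computes a weighted sum because all its PSPs are in their linear phase at the same time. For this, $\gamma$ must be a fraction of the rise time of a PSP, and precision can only be increased by increasing all weights.

Remarks 3 and 4 of that article discuss both limitations. They suggest that in practice a somewhat longer window would do, and that pools of neurons could lengthen it further. A long window is attractive because it holds more distinguishable values for the same jitter. But stretching a PSP over the window by means of staggered copies takes a number of PSPs proportional to $\gamma$ for each connection.

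We show that the optimal cost grows like $\sqrt\gamma$, and that this cost arises only at the inputs of the net. We also determine how it depends on the number of spikes per neuron and how it trades off against the size of the weights.

Later exact simulations, such as (Stanojevic et al., 2023), use potentials that keep rising throughout the window, so this question does not arise for them. Long time intervals are studied in (Hitron and Parter, 2019) and (Lynch and Wang, 2019), where logarithmically many neurons are shown to be necessary and sufficient for deterministic timers and counters. Those bounds concern neurons rather than PSPs. Dold and Petersen (2026) show, for models without a refractory period, that a neuron with $r$ spikes can be replaced by $r$ single-spike neurons. In our model, any conversion to single spikes must in general increase the number of PSPs by a factor $\Omega(\sqrt r)$.

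The closest earlier arguments come from wireless synchronization. There, $n$ processors with clock offsets up to $d$ need $\Theta(\sqrt{d/n})$ radio activations each (Bradonjić et al., 2008; Barenboim et al., 2010). We borrow two ideas from that work: meeting a sparse train of ticks with a short dense burst, and bounding the number of overlapping shifts by counting pairs. The case $r\ge n$ of our lower bound is the analogue of their bound. Processors, however, keep their state and their clocks while asleep, whereas our neurons keep nothing. We know of no counterpart to the dependence on $r$ or to the exponent $1/3$. We also use coincidence detection with delay lines (Jeffress, 1948) and the standard technique of successive approximation from analog-to-digital conversion.

Section 2 contains the construction, section 3 the lower bound, and section 4 the results on weights. We first define the models.

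A *sigmoidal net* $N$ is a feedforward net with $n$ inputs in $[0,\gamma]$ and one output. Its gates have the activation function $\pi_\gamma(y)=\min(\gamma,\max(0,y))$. A bias is the weight of an additional input with value $\gamma$. We write $|N|\ge n$ for the number of weights and $p$ for the depth, and we let $\Lambda\ge2$ bound the sum of the absolute weights at each gate. If $N$ computes $f$ for $\gamma=1$, then with the same weights it computes $\gamma f(s/\gamma)$ for general $\gamma$.

For spiking neurons we take the duration of a PSP as the unit of time and the noise amplitude as the unit of potential. Fix Lipschitz functions $e_+,e_-:\mathbf R\to[0,\infty)$ that vanish outside $(0,1)$ and equal $t$ on an initial segment $[0,\Delta]$, where $\Delta>0$. Implied constants depend only on $e_\pm$ unless we say otherwise.

A network has finitely many neurons and synapses. Cycles and parallel synapses are allowed. A synapse from $u$ to $v$ has a sign, a weight $w\ge0$ and a delay $d\ge0$. A spike of $u$ at time $t'$ causes a PSP that *arrives* at time $t'+d$ and adds $\pm w\,e_\pm(t-t'-d)$ to the potential $P_v(t)$. According to its sign, it is an EPSP or an IPSP.

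Neuron $v$ has a threshold $\Theta_v>1$, and it is *refractory* at time $t$ if it fired in $(t-1,t)$. A *run* is any firing pattern that obeys the following rules.

* Neuron $v$ does not fire when it is refractory or when $P_v(t)<\Theta_v-1$.
* Neuron $v$ fires when it is not refractory and $P_v(t)\ge\Theta_v+1$.

In the *noise-free run*, $v$ fires exactly when it is not refractory and $P_v(t)\ge\Theta_v$.

The neurons $a_0,\dots,a_n$ are exempt from these rules and fire once each. The reference neuron $a_0$ fires at time 0, and the input neuron $a_i$ fires at time $x_i=\gamma-s_i$. The network *computes $f$ within $\varepsilon$* if there is a constant $T_{out}$ such that, for every input and every run, the first firing time $t^*$ of its output neuron satisfies
$$|t^*-(T_{out}-f(s))|\le\varepsilon .$$

The *cost* of the network is the largest number of PSPs that arrive before $t^*$ in any run. Its *load* is defined in the same way, except that a PSP of weight $w$ counts $1+w$. It is an *$r$-spike network* if no neuron fires more than $r$ times up to and including time $t^*$.

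The idea behind our bounds is as follows. Suppose that an input sends $L$ PSPs to a neuron that also receives $M$ ticks from the reference neuron. To guarantee a coincidence we need $LM\gtrsim\gamma$. A neuron with $r$ spikes can report coincidences for $r$ inputs, so $n/r$ such neurons are needed. This suggests the cost
$$nL+\frac nr M\;\gtrsim\; n\sqrt{\gamma/r}.$$
We show that this estimate can be attained in spite of noise, and that adaptive and recurrent networks cannot improve on it.

## 2 The Main Construction

Let $N$ be a sigmoidal net, and let $1\le r\le n$, $\gamma\ge r^3$ and $0<\varepsilon\le1$. Put
$$B=\log_2\big(2|N|\Lambda^p\gamma/\varepsilon\big).$$
We convert the inputs to binary, evaluate $N$ by a Boolean circuit, and convert the result back to a firing time. We use the same letter for a neuron that fires once and for its firing time.

**Gates.** A *gate with jitter* $\rho\in(0,\Delta/2]$ is a neuron with threshold 2 that receives carriers and vetoes. It is *blunt* if $\rho=\Delta/2$.

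A *carrier* is an EPSP of weight $\lambda=3/\rho$. Fix $C$ such that $e_+(t)\le C\min(t,\Delta/2)$ for $t\ge0$. A *veto* arriving at time $y$ consists of IPSPs of weight $C\lambda$ that arrive at the times $y,\,y+\Delta/2,\,y+\Delta,\dots$ in $[y,y+5]$. It vanishes from time $y+6$ on. At time $y+t$ with $0\le t\le5$ its magnitude is at least $C\lambda\min(t,\Delta/2)$, since for $t\ge\Delta/2$ one of its IPSPs has an age in $[\Delta/2,\Delta]$.

Every gate will receive at most one carrier in a run. Without a carrier it is silent. If the carrier arrives at time $c$, then:

* **(G1)** The gate fires at most once, and only in $(c,c+1)$.
* **(G2)** If a veto arrives in $[c-4,c]$, the gate is silent.
* **(G3)** If no veto arrives in $[c-6,c+\rho]$, the gate fires in $[c,c+\rho]$.

Here (G1) follows from refractoriness. In (G2) the potential is never positive. In (G3) it rises linearly to 3 during $[c,c+\rho]$.

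**Detectors.** A *tooth* arriving at time $y$ consists of EPSPs of weight $8/\Delta$ that arrive at the times $y,\,y+\Delta/2,\dots$ in $[y,y+6]$. Their sum is at least 4 on the *plateau* $y+[1,6]$, and it vanishes outside $y+(0,7)$.

A *detector* receives teeth and *ticks*. Ticks are single EPSPs that arrive at least 2 apart. Let $H$ bound the total potential of the teeth. We scale each tick to have peak value $H$, and we set the threshold to $H+2$. Teeth alone or ticks alone give a potential of at most $H$, whereas a tick inside a plateau gives at least $H+4$. Hence:

* **(D)** A detector fires at most once per tick, and only during a tick that overlaps a tooth. It does fire during every tick that lies inside a plateau.

**Rounding firing times.** Let $g\ge1$ and $h\ge9$ be integers with $g\mid h$. Suppose that $y_1,\dots,y_r$ each fire once, at times that are at most $U$ and lie in $g\mathbf N+[0,3]$, where $\mathbf N=\{0,1,\dots\}$. We construct neurons $y_i'$ that each fire once, with
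$$y_i'\in h\mathbf N+[0,3],\qquad y_i\le y_i'\le y_i+4h. \tag{1}$$

The *comb* of $y_i$ consists of teeth arriving at the times $y_i+\ell g$ for $0\le\ell<h/g$. Its potential is $O(1)$, and it vanishes outside $(y_i,y_i+h+6)$. Call a tick a *$k$-tick* if it arrives in $[kh+4,kh+5]$.

A $k$-tick can overlap the comb only if
$$y_i-6<kh<y_i+h+2. \tag{2}$$
Since $h+8<2h$, this allows at most two values of $k$, and they are consecutive. Conversely, write $y_i=jg+\xi$ with $j\in\mathbf N$ and $\xi\in[0,3]$, and let $k=\lceil jg/h\rceil$. Then $kh=jg+\ell g$ for some $0\le\ell<h/g$, and every $k$-tick lies inside the plateau $y_i+\ell g+[1,6]$.

For each parity $b\in\{0,1\}$ we use one shared detector $F^b$. It receives all $r$ combs. From $a_0$ it receives ticks at the times $kh+4$ with $k\equiv b \pmod 2$ and $0\le kh\le U+h$. By (D) and (2) it fires at most $r$ times.

For each $i$ and $b$, a detector $V_i^b$ receives the comb of $y_i$, and as ticks it receives the undelayed spikes of $F^b$. A spike of $F^b$ during its $k$-tick is again a $k$-tick. Thus each of $V_i^0,V_i^1$ fires at most once, and at least one of them fires. Each such firing time lies in $kh+(4,6)$ for some $k$ of the corresponding parity that satisfies (2).

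To merge the two, a blunt gate receives a carrier from $V_i^1$ with delay $h+2$, and vetoes from $V_i^0$ with delays $0$ and $2h$. If both detectors fire, their values of $k$ differ by 1, so one of the vetoes satisfies (G2). The gate therefore fires exactly if $V_i^1$ fires and $V_i^0$ does not.

Let $y_i'$ be a blunt gate with carriers from this gate (delay $h-6$) and from $V_i^0$ (delay $2h-4$). It fires once, in $(k+2)h+[0,3]$. Now (1) follows from (2). The cost of the whole module is
$$O(rh/g+U/h+r^2). \tag{3}$$

**Programs.** A *frame* is a neuron that fires exactly once. A *bit* of a frame is a neuron that fires at most once, within a window of length $O(1)$ whose position relative to the spike of the frame is fixed. Its value is 1 if it fires.

The NOR of some bits is computed by a gate with a carrier from the frame. Each bit sends $O(1)$ staggered vetoes, timed so that one of them satisfies (G2) if the bit fires. The gate is again a bit. With blunt gates, a Boolean circuit can thus be evaluated with load proportional to its size and in time proportional to its depth.

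The instruction "*if $b$, wait $D$*" replaces the frame $c$ by a new frame. Compute $\neg b$ and $b$ by two NOR gates with jitter $\rho$ and the same carrier delay $\theta$. Exactly one of them fires. They send carriers with delays $0$ and $D$ to a third gate with jitter $\rho$. This gate is the new frame, and it fires in
$$c+\theta+bD+[0,2\rho].$$
To carry a bit $z$ along, compute $z\wedge\neg b$ and $z\wedge b$ with a common carrier delay, and merge them in the same way using blunt gates. The result is a bit of the new frame, with a window of length at most 2. A wait that carries $O(B)$ bits has cost $O(B)$ and load $O(B+1/\rho)$.

A *program* starts with the frame $a_0$. Its *position* $q$ is the sum of the values $bD$ of its waits so far. Given a tolerance $\zeta\le1$, we choose $\rho$ so that $2\rho$ times the number of waits is at most $\zeta$. The current frame then fires at time $\theta+q+\xi$, where $0\le\xi\le\zeta$ and the constant $\theta$ depends only on the place in the program.

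A program may also perform a *test*. Let $u$ be the firing time of a neuron that fires exactly once, plus a nonnegative constant. Let $A$ be a finite set of nonnegative numbers. A gate with jitter $\sigma$ receives a carrier from the frame with delay $\max A$. For each $d\in A$ it receives a veto from the tested neuron, timed to arrive $u-q-d-\xi$ after the carrier. This requires only fixed nonnegative delays. By (G1)–(G3) the gate is a bit, whose value is
$$\begin{cases}0&\text{if }u-q\in[d-3,d]\text{ for some }d\in A,\\ 1&\text{if }u-q>\max A+\zeta+\sigma.\end{cases} \tag{4}$$
The test costs $O(|A|)$. We use tests in two procedures.

*Grid search.* Suppose that $u-q\in\{0,h,\dots,(2^J-1)h\}+[0,3]$, where $h\ge9$. For $j=J-1,\dots,0$, perform a blunt test with $A=\{3,h+3,\dots,(2^j-1)h+3\}$, and wait $2^jh$ if the result is 1. By (4) each test identifies the correct half of the grid. At the end $u-q\in[0,3]$. The tests cost $O(2^J)$ in total.

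*Bisection.* Suppose that $0\le u-q\le2D+\zeta+\sigma$. Perform a test with $A=\{D,D-1,\dots,D-\lfloor D\rfloor\}$, and wait $D$ if the result is 1. By (4), result 1 implies $u-q>D$, and result 0 implies $u-q\le D+\zeta+\sigma$. In both cases we have afterwards
$$0\le u-q\le D+\zeta+\sigma ,$$
so we can continue with $D/2$. This test costs $O(D+1)$.

**Reading the inputs.** Put
$$h_1=\lceil\sqrt{\gamma/r}\,\rceil+8,\qquad h_2=h_1\lceil\sqrt{\gamma/h_1}\,\rceil.$$
Divide the inputs into $\lceil n/r\rceil$ groups of size at most $r$. Round each group with $(g,h)=(1,h_1)$. This turns each input spike $x$ into a spike $y$. Then round each $y$ separately with $(g,h)=(h_1,h_2)$, which gives a spike $z$.

Since $\gamma\ge r^3$, we have $r^2\le\sqrt{r\gamma}$ and $\sqrt{\gamma/h_1}\le(r\gamma)^{1/4}\le\sqrt{\gamma/r}$. By (3), all roundings together cost $O(n\sqrt{\gamma/r})$.

Write $y\in Y+[0,3]$ and $z\in Z+[0,3]$, where $h_1\mid Y$ and $h_2\mid Z$. By (1),
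$$Z-5h_2\le Y\le Z,\qquad Y-4h_1\le x\le Y+3 .$$
For each input we run the following program, carrying all test results along.

1. Apply grid search with $u=z$ and spacing $h_2$. It ends with $q=Z$.
2. Apply grid search with $u=y+5h_2$ and spacing $h_1$. It ends with $q=Y+5h_2$.
3. Put $u=x+5h_2+4h_1$, so that $0\le u-q\le4h_1+3$. Apply bisection with blunt tests, with $D$ running through powers of 2 down to $1/2$. It ends with $0\le u-q\le2$.
4. Apply bisection with $\sigma=\min(\zeta,\Delta/2)$, from $D=1$ down to the first $D\le\zeta$. It ends with $0\le u-q\le3\zeta$.
5. For every earlier instruction "if $b$, wait $D$", execute "if $\neg b$, wait $D$".

The test results determine $x$ within $3\zeta$. After step 5 the position is a constant, so these results are bits of $a_0$. The tests cost $O(\gamma/h_2+h_2/h_1+h_1+B)=O(\sqrt{\gamma/r}+B)$. We choose $\zeta=\varepsilon/(12\Lambda^p)$. Then there are $O(B)$ waits, which cost $O(B^2)$.

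**Evaluating the net and writing the output.** The function $f$ computed by $N$ is $\Lambda^p$-Lipschitz in the maximum norm. The reading errors therefore change it by at most $\varepsilon/4$. Fixed-point arithmetic with $O(B)$ digits adds an error of at most $\varepsilon/4$. With carry-save addition, a circuit of size $O(|N|B^2)$ and depth $O(pB)$ thus computes a number $v\in[0,\lceil\gamma\rceil]$ within $\varepsilon/2$ of $\gamma-f(s)$.

A last program executes one wait for each binary digit of $v$. Its final frame is the output neuron. It fires in $\theta+v+[0,\zeta]$ for a constant $\theta$, and we set $T_{out}=\theta+\gamma$.

In each program the numbers $D$ and $\max A$ form a bounded number of geometric series, with sum $O(\gamma)$. Only the detectors $F^b$ can fire more than once. We have proved:

**Theorem 1.** *Let $N$ be a sigmoidal net with $n$ inputs, and let $1\le r\le n$, $\gamma\ge r^3$ and $0<\varepsilon\le1$. Then a feedforward $r$-spike network computes the function of $N$ within $\varepsilon$, with $T_{out}=O(\gamma+pB)$ and with cost*
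$$O\big(n\sqrt{\gamma/r}+|N|B^2\big).$$

**Remarks:**

1. Take $r=1$ and $\zeta=1$, and omit step 4. Then all weights in the reading network are $O(1)$, except in the waits. Hence an input can be read within 2 with *load* $O(\sqrt\gamma+\log^2(2\gamma))=O(\sqrt\gamma)$. We use this in section 4.

2. Parallel synapses, which the model of (Maass, 1997) does not have, can be removed from Theorem 1. Double all weights and thresholds, so that noise of amplitude 2 is tolerated. Then insert a gate without vetoes into every synapse. If the jitter of these relays is small enough, they change each potential by at most 1. The cost bound at most doubles.

## 3 A Matching Lower Bound

Suppose that $f$ is affine on an axis-parallel cube of side $K$ in $[0,\gamma]^n$, with coefficients $c_1,\dots,c_n$. Suppose also that
$$\kappa:=\min_i\min(|c_i|,|1-c_i|)>0,\qquad \varepsilon\le\kappa K/80. \tag{5}$$
Let $r\ge1$ and $r'=\min(r,n)$. If $r<n$, assume that $K\ge n^3$. Put
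$$E=\frac{n}{2000}\sqrt{K/r'},\qquad L=\frac1{100}\sqrt{K/r'},\qquad M=\sqrt{r'K}.$$

Fix an arbitrary network and a constant $T_{out}$. Choose the input uniformly from the cube, and let $J$ be the noise-free run. Call the input *good* if in $J$:

* the output is correct within $\varepsilon$,
* at most $E$ PSPs arrive before $t^*$, and
* no neuron fires more than $r$ times up to $t^*$.

We show that the input is good with probability less than $1/6$. Firing times are Borel functions of the input, so all events below are measurable. The argument rests on the following property of noise-free neurons.

* **(Locality)** Whether $v$ fires at time $t$ is determined, by a time-invariant rule, by the arrivals at $v$ and the spikes of $v$ in $[t-1,t)$. Without an arrival in this interval, $v$ does not fire.

**Separating one input from the rest.** Let $S_i$ be the noise-free run in which only $a_i$ fires among $a_0,\dots,a_n$. Let $R_i$ be the one in which all of them except $a_i$ fire. Then $S_i$ is a fixed run translated by $x_i$, and $R_i$ does not depend on $x_i$. These runs do not come from legal inputs, so we cannot assume any bounds for them.

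Call $(v,t)$ an *$i$-contact* if both of the following hold.

* Neuron $v$ fires at time $t$ in at least one of $J,S_i,R_i$.
* Neuron $v$ has an arrival in $[t-2,t)$ both in $S_i$ and in $R_i$.

Let $(v_i,\tau_i)$ be an earliest $i$-contact. Put $\tau_i=\infty$ if there is none.

*Before $\tau_i$, the spikes of $J$ are the disjoint union of those of $S_i$ and $R_i$.* Otherwise consider an earliest violation $(v,t)$ with $t<\tau_i$. Then $v$ is none of $a_0,\dots,a_n$, and it fires at $t$ in one of the three runs. Since $(v,t)$ is not a contact, one of $S_i,R_i$ has no arrival at $v$ in $[t-2,t)$. In that run $v$ is silent throughout $[t-1,t]$. So $v$ has the same arrivals and spikes during $[t-1,t)$ in $J$ as in the other run. By locality it behaves identically in these two runs at time $t$, which is a contradiction.

Call a spike of $S_i$ before $\tau_i$ *private to $i$*. *No spike is private to two indices $i\ne j$.* Otherwise take an earliest such spike $(v,t)$. Again $v$ is none of $a_0,\dots,a_n$, so it has arrivals in $[t-1,t)$ both in $S_i$ and in $S_j$. The arrival in $S_j$ stems from an earlier spike that is private to $j$. By minimality that spike is not private to $i$, so it belongs to $R_i$. Then $(v,t)$ is an $i$-contact before $\tau_i$, which is a contradiction.

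**Counting first contacts.** We order arrivals by time, and break ties by a fixed order of the synapses. Call a neuron *heavy* if it has more than $M$ arrivals before $t^*$ in $J$. For a good input, assign each index $i$ to the first of the following cases that applies. Each probability below refers to the event that the input is good and $i$ is assigned to that case. In (a), (c) and (d) we fix all $x_j$ with $j\ne i$ and vary $x_i$.

**(a)** $\tau_i>t^*$.

Then $t^*$ is the first output spike of $R_i$ or of $S_i$. It is therefore either a constant or $x_i$ plus a constant. But the correct output time is an affine function of $x_i$ with slope $c_i$. Each of the two possibilities confines $x_i$ to an interval of length $2\varepsilon/\kappa$. By (5), the probability is at most $1/20$.

In the remaining cases $\tau_i\le t^*$. So all arrivals and spikes of $S_i$ and $R_i$ before $\tau_i$ occur in $J$ before $t^*$.

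**(b)** $S_i$ has more than $L$ arrivals before $\tau_i$.

These arrivals stem from private spikes, so they are distinct for distinct $i$. At most $E/L=n/20$ indices are in this case.

**(c)** $v_i$ is not heavy.

Then one of the first $L$ arrivals of $S_i$ is within distance 2 of one of the first $M$ arrivals of $R_i$ at the same neuron. There are at most $LM$ such pairs, and each confines $x_i$ to an interval of length 4. The probability is at most $4LM/K=1/25$.

If $r\ge n$, then $E<M$. No neuron is heavy, and no further case occurs. From now on we may therefore assume that $r'=r<n$ and $K\ge n^3$.

**(d)** $v_i$ fires at time $\tau_i$ in $S_i$ or in $R_i$.

This case includes the suppression of a spike by inhibition or refractoriness. The spike is among the first $r+1$ spikes of $v_i$ in that run. One of the first $E$ arrivals of the other run reaches $v_i$ in the preceding two units of time. For each of the two runs there are at most $E(r+1)$ such pairs, and each confines $x_i$ to an interval of length 2. The probability is at most
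$$\frac{4E(r+1)}K\le\frac{n}{250}\sqrt{r/K}\le\frac1{250}.$$

**(e)** The heavy neuron $v_i$ fires at time $\tau_i$ in $J$.

Heavy neurons have at most $rE/M=n/2000$ spikes up to $t^*$. It remains to show that one spike rarely serves many indices.

Call $i$ *crowded* if one of the first $L$ arrivals of $S_i$ has the following property: for three different indices $j\ne i$, it is within distance 2 of one of the first $L$ arrivals of $S_j$. Since the inputs are independent, $i$ is crowded with probability at most
$$L\cdot\frac{n^3}6\Big(\frac{4L}K\Big)^3<10^{-6}.$$
If four indices in case (e) have the same contact, all four are crowded, because none of them is in case (b). So at most $3n/2000$ indices in case (e) are not crowded.

For a good input, each of the $n$ indices is in one of these cases. Taking expectations and dividing by $n$, we obtain
$$\Pr[\text{good}]\le\frac1{20}+\frac1{20}+\frac1{25}+\frac1{250}+\frac3{2000}+10^{-6}<\frac16 .$$
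We have proved:

**Theorem 2.** *Let $f$ be affine on an axis-parallel cube of side $K$, and let (5) hold. Let $r\ge1$, and assume $K\ge n^3$ if $r<n$. Then every $r$-spike network that computes $f$ within $\varepsilon$ has cost greater than*
$$\frac n{2000}\sqrt{\frac K{\min(r,n)}}.$$
*This holds for any number of neurons, any weights and delays, and any computation time. It holds even if correctness is required only without noise and only on one sixth of the cube.*

**Remarks:**

1. The mean of $n\ge2$ inputs is computed by a single $\pi_\gamma$-gate, and it has $K=\gamma$ and $\kappa=1/n$. Let $\varepsilon=1$ and $\gamma\ge20n^3$. Then (5) holds, and $B^2=O(\gamma^{1/3})=O(\sqrt{\gamma/r'})$. By Theorems 1 and 2, the optimal cost is
$$\Theta\big(n\sqrt{\gamma/\min(r,n)}\big),$$
uniformly in $n$, $r$ and $\gamma$. It is $\Theta(n\sqrt\gamma)$ for single spikes and $\Theta(\sqrt{n\gamma})$ without a limit on spikes.

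2. Some condition on the coefficients is necessary, since $f(s)=s_1$ can be computed with one PSP.

3. Exponential tails change the lower bound only by the square root of a logarithm. Suppose that $e_\pm(t)=O(e^{-t})$ instead of having bounded support, and that a network with weights at most $w$ is correct in all runs and has cost $E$. Cut off the PSPs continuously at a suitable age $\tau=O(\log(2+wE))$. As long as at most $E$ PSPs have arrived, this changes each potential by at most 1. Up to its output spike, the noise-free run of the truncated network is therefore a run of the original one. It satisfies locality with time unit $\tau$. So the bound of Theorem 2, and the condition $K\ge n^3$, apply with $K/\tau$ in place of $K$.

## 4 Consequences for the Cost of Precision

Precision can be bought with large weights or with a long window. The load accounts for both. Splitting a synapse into parallel ones shows that the optimal load is also, up to a constant factor, the optimal cost when all weights are at most 1.

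In this section the weights of $N$ are fixed, and constants may depend on $N$. Call $N$ *nondegenerate* if for $\gamma=1$ its function is affine on some cube, with no coefficient equal to 0 or 1. For general $\gamma$ this cube has side $K=\Omega(\gamma)$. So (5) holds as soon as $\gamma/\varepsilon\ge Q_0$, for a constant $Q_0$.

**The lower bound.** Let a network compute the function of a nondegenerate $N$ within $\varepsilon\le\gamma/Q_0$, with load $W$. Theorem 2 with $r\ge n$ gives $W=\Omega(\sqrt\gamma)$.

Now take two inputs in the cube that differ only in that $x_1$ is later by $3\varepsilon/\kappa$ in the second. Consider the noise-free run for the first input up to $t^*$, and move only the spike of $a_1$. This changes every potential up to time $t^*$ by at most $3C'W\varepsilon/\kappa$, where $C'$ is a Lipschitz constant of $e_\pm$.

If this number were at most 1, we would have the beginning of a run for the second input with the same output time. But the two correct outputs differ by at least $3\varepsilon$. Hence $W=\Omega(1/\varepsilon)$.

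For the matching upper bound, let $\varepsilon\le1\le\gamma$. The construction of section 2 loses logarithmic factors in the load, because it passes a precise firing time through many waits. We avoid this with three modules. In each of them $R$ denotes a constant power of 2.

**Fine delay.** Suppose that the digits of $\varphi\in[0,R]$ are bits of a frame. We produce a spike that follows the frame by a constant plus $\varphi$, with error $O(1/W)$ and load $O(W)$. Here we use the linear mechanism of (Maass, 1997).

We may assume that $W=2^b\ge64/\Delta^2$. Let $\delta\in(\Delta/16,\Delta/8]$ be a power of 2, and write
$$\varphi=\delta\Big(m+\sum_{i=1}^b\beta_i2^{-i}\Big)+O(1/W),$$
with an integer $m=O(1)$ and digits $\beta_i$. A constant number of waits with jitter $1/W$ accounts for $\delta m$.

For each $i$, compute $\neg\beta_i$ and $\beta_i$ by two NOR gates with jitter $\rho_i=2^{i/2}/W$. All their carriers arrive at the same time $c$. The two gates send EPSPs of weight $2^{-i}W$ to a neuron $v$, with delays 0 and $\delta$ respectively. The frame sends one more EPSP of weight 1, which arrives at time $c$.

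The EPSPs that reach $v$ have total weight $W$ and arrive in $[c,c+\Delta/4]$. Hence $P_v$ is nondecreasing on $[c,c+\Delta]$. On $[c+\Delta/4,c+\Delta]$ it equals $W(t-c-\mu)$, where
$$0\le\mu-\delta\sum_i\beta_i2^{-i}\le\sum_i2^{-i}\rho_i<3/W .$$
With threshold $W\Delta/2$, neuron $v$ fires within $1/W$ of $c+\mu+\Delta/2$. It is then refractory until all its EPSPs have ended. The load is $O(W+\sum_i1/\rho_i)=O(W)$.

**Fine measurement.** Let $c$ be a frame. Let $u$ be the firing time of a neuron that fires once, shifted by a known constant so that $u-c\in[0,R]$. We compute $u-c$ within $1/W$, as bits of $c$, with load $O(W)$.

We maintain an interval $[\varphi,\varphi+\ell]$ that contains $u-c$, starting with $[0,R]$. Apply a fine delay by $\varphi+\ell/2$, with error at most $\ell/8$. Use the resulting spike as the carrier of a gate with jitter $\min(\ell/8,\Delta/2)$. The measured neuron sends $\lceil R\rceil+1$ vetoes at unit spacing. They are timed so that the first one arrives
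$$u-c-\varphi-\ell/2\pm\ell/8$$
after the carrier.

If the gate fires, then $u-c\ge\varphi+\ell/4$ by (G2). If it is silent, then $u-c\le\varphi+3\ell/4$ by (G3). The gate is a bit of $c$, so a circuit can pass to an interval of length $3\ell/4$. We repeat this, always with the frame $c$, until $\ell\le1/W$. A round has load $O(1/\ell+\log W)$, and these loads sum to $O(W)$.

**Long jump.** Suppose that the digits of an integer $t\in[0,\lceil\gamma\rceil]$ are bits of $a_0$. With load $O(\sqrt\gamma+W)$ we produce two spikes $y',y$ such that $y'$ lies in a fixed window of length $O(1)$ and
$$|y-y'-t|\le1/W.$$

Choose a power of 2, $m=\Theta(\sqrt\gamma)$, with $m^2>\lceil\gamma\rceil$, and write $t=jm+k$ with $0\le j,k<m$. Two decoder circuits of size $O(m)$ cause exactly the $j$-th of $m$ row neurons and the $k$-th of $m$ column neurons to fire, within a common fixed window of length $1/2$.

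For each possible value of $t$ there is a detector $u_t$. It receives a tick from its row with delay 2 and a tooth from its column with delay 0. Only $O(m)$ PSPs are sent to these detectors, and by (D) only the correct one fires.

Let $y'$ and $y$ be gates with jitter $1/W$. Every $u_t$ sends a carrier to $y'$ with delay 0 and a carrier to $y$ with delay $t$. The firing time of $u_t$ is imprecise, but its error is common to $y'$ and $y$, and we can measure it at $y'$.

Bits can be moved between the frames $a_0$ and $y$ with load $O(B^2)$. Indeed, a program with $\zeta=1$ that waits a total of $t$ ends in a frame whose firing time differs from $y$ by a constant plus $O(1)$. The bits of either frame are therefore bits of the other. The complementary waits lead back to $a_0$.

**The simulation.** Let $W$ be a sufficiently large constant multiple of $1/\varepsilon$.

To read an input $x$, first find an integer $t\in[0,\gamma]$ with $|x-t|\le3$, using Remark 1 of section 2. Perform a long jump by $t$. Measure $y'$ in the frame $a_0$, and measure $x-y$ in the frame $y$. Both lie in known intervals of length $O(1)$. Move the results to $a_0$. Since
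$$x=(x-y)+t+y'+O(1/W),$$
a circuit obtains $x$ within $O(1/W)$. We then evaluate $N$ as in section 2.

To write the result $v=t+\varphi$, with $t$ an integer and $0\le\varphi<1$, perform another long jump by $t$. Here $y'=\theta+\xi$ for a constant $\theta$ and some $\xi\in[0,R]$. Measure $\xi$, and move the digits of $\varphi+R-\xi$ to the frame $y$. A fine delay of $y$ by this amount gives a spike at a constant time plus $v$, with error $O(1/W)$.

The total load is $O(\sqrt\gamma+1/\varepsilon+B^2)$. Since $B=O(\log(2\gamma/\varepsilon))$, this is $O(\sqrt\gamma+1/\varepsilon)$. The network contains of order $\gamma$ detectors $u_t$, but most of them receive no PSP in a given run.

Finally let $Q=\gamma/\varepsilon$. The two lower bounds show that the cube of the load is $\Omega(\sqrt\gamma\cdot\sqrt\gamma\cdot1/\varepsilon)=\Omega(Q)$. The upper bound matches this for $\gamma=Q^{2/3}$. We have proved:

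**Theorem 3.** *For every nondegenerate sigmoidal net $N$ there is a constant $Q_0$ such that the following holds, with constants depending on $N$ and $e_\pm$. If $\varepsilon\le1\le\gamma$ and $\gamma/\varepsilon\ge Q_0$, then the optimal load for computing the function of $N$ within $\varepsilon$ is*
$$\Theta(\sqrt\gamma+1/\varepsilon).$$
*The upper bound is attained with one spike per neuron. The lower bound holds for all $\gamma,\varepsilon>0$ with $\gamma/\varepsilon\ge Q_0$.*

*Consequently, if only $Q=\gamma/\varepsilon\ge Q_0$ is prescribed, the optimal load is $\Theta(Q^{1/3})$, and it is attained at $\gamma=Q^{2/3}$. Every window $\gamma\le1$ requires load $\Omega(Q)$.*

## 5 Conclusions

The restriction to short windows in (Maass, 1997) cannot be removed at constant cost, even for a single gate and even without noise. It can be removed at a cost proportional to $\sqrt\gamma$. This cost comes from *reading* a temporal code, whereas the number of PSPs needed to write one is polylogarithmic in $\gamma/\varepsilon$.

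Two natural ways of saving activity turn out not to be optimal in this model. Allowing each neuron only one spike can increase the number of PSPs by a factor of order $\sqrt n$. Keeping all spikes within one PSP raises the load for relative precision $1/Q$ from order $Q^{1/3}$ to at least order $Q$.

Our constructions use exact delays comparable to $\gamma$, and we do not propose them as models of biological circuits. The lower bounds apply all the more when delays are bounded. We leave open the optimal cost when delays are bounded or have an error that grows with their length, and the exact dependence on $r$ when $\gamma$ is much smaller than $n^3$.

## References

Barenboim, L., Dolev, S., and Ostrovsky, R. (2010) *Deterministic and energy-optimal wireless synchronization.* arXiv:1010.1112.

Bradonjić, M., Kohler, E., and Ostrovsky, R. (2008) *Near-optimal radio use for wireless network synchronization.* arXiv:0810.1756.

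Dold, D. and Petersen, P. (2026) *Equivalence of approximation by networks of single- and multi-spike neurons.* arXiv:2603.13478.

Hitron, Y. and Parter, M. (2019) *Counting to ten with two fingers: compressed counting with spiking neurons.* Proc. of the European Symposium on Algorithms; arXiv:1902.10369.

Jeffress, L. A. (1948) *A place theory of sound localization.* J. of Comparative and Physiological Psychology, vol. 41, 35–39.

Lynch, N. and Wang, M. B. (2019) *Integrating temporal information to spatial information in a neural circuit.* arXiv:1903.01217.

Maass, W. (1997) *An efficient implementation of sigmoidal neural nets in temporal coding with noisy spiking neurons.* Preprint, to which our remark numbers refer. Published as *Fast sigmoidal networks via spiking neurons*, Neural Computation, vol. 9, 279–304.

Stanojevic, A., et al. (2023) *An exact mapping from ReLU networks to spiking neural networks.* Neural Networks, vol. 168, 74–88.
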